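# The sparsity budget needed to solve standard sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard sparse canonical correlation analysis (SCCA) maximizes a correlation under an L1 budget $c$. The problem is nonconvex and is usually fitted by alternating maximization. We prove a global guarantee for this method that needs no assumption on the covariances. Suppose the budget costs at most $\delta\in[c^{-2},1]$ in correlation relative to unconstrained CCA; $\delta=1$ is always valid. With single-variable restarts and polynomially many random schedules of larger budgets, the method comes within any fixed $\varepsilon$ of the global optimum at budget $c$. It uses budgets of at most $\exp(\tilde O(c\sqrt\delta))$, regardless of dimension and conditioning. With least-norm tie-breaking, this exponent is optimal for the method up to logarithmic factors. We also show that for $\delta=c^{-\beta}$ with $0<\beta<2$, the task is W[1]-hard with budget $\exp(c^\gamma)$ for every $\gamma<(2-\beta)/3$. Under the corresponding complexity assumption, $\beta=2$ is therefore the threshold between quasi-polynomial and stretched-exponential budgets.

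## I. Introduction

Canonical correlation analysis (CCA) looks for maximally correlated combinations $Xu$ and $Yv$ of two sets of variables. In high dimensions, SCCA adds L1 constraints so that few variables are used [1], [2]. The *standard* model normalizes $Xu$ and $Yv$. The *simplified* model normalizes $u$ and $v$, and so ignores the correlations within each set.

Liu, Long and Shen [3] compared the two models on groups of correlated variables and fitted both by alternating maximization. They attribute the popularity of the simplified model to the cost of the standard one. This raises two questions. Does the alternating algorithm find a good solution of the standard model when the variables are strongly correlated? Is the extra cost intrinsic to that model?

Existing guarantees need additional structure. Gao, Ma and Zhou [4] assume well-conditioned covariances and sparse leading canonical directions. Li, Dey and Xie [5] show that cardinality-constrained SCCA is NP-hard and solve low-rank cases. For sparse PCA, Chowdhury et al. [6] enlarge the support in exchange for an error proportional to the trace. The closest result is that of Kumar, Sarkar, Tian and Zhang [7]. They prove global convergence of the truncated power method [8], restarted from every coordinate, when the leading eigenvector is itself sparse. Hardness results for related problems appear in [9]–[11].

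We know of no earlier polynomial-time method that nearly attains the optimum of the standard model on arbitrary data with a budget independent of dimension and conditioning. This paper proves the following, where $\delta\in[c^{-2},1]$ bounds the correlation lost by imposing the budget $c$.

- **Global optimality with a relaxed budget.** For fixed accuracy, restarted alternating maximization with random budgets of size $\exp(\tilde O(c\sqrt\delta))$ competes with the global optimum at budget $c$ (Theorem III.2). The covariances may be singular, and no spectral gap is needed.
- **Sharpness.** For large $c\sqrt\delta$, there are data on which the algorithm with least-norm tie-breaking fails for every single-variable start and all budgets up to $2^{c\sqrt\delta/60}$ (Theorem IV.2).
- **A threshold for all efficient algorithms.** At $\delta=c^{-2}$ a quasi-polynomial budget suffices. At $\delta=c^{-\beta}$ with $0<\beta<2$, avoiding a stretched-exponential budget is W[1]-hard (Theorem IV.3).

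*Notation:* $\|\cdot\|$ is the Euclidean norm, $x_i$ is the $i$-th column of $X$, and $[k]=\{1,\dots,k\}$. The symbol $\tilde O$ hides powers of $\log c$. A $\theta$-random subset contains each element independently with probability $\theta$. Quadratic forms are identified with their matrices.

## II. Sparse CCA model

Let $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ have columns of norm at most one. For $c\ge1$, define

$$\rho(c)=\max\{\langle Xu,Yv\rangle:\ \|Xu\|,\|Yv\|\le1,\ \ \|u\|_1,\|v\|_1\le c\}.\tag{1}$$

Then $\rho(\infty)\le1$ is the leading canonical correlation. We call $\Delta(c)=\rho(\infty)-\rho(c)$ the *price of sparsity*. Any example can be centered without changing inner products: stack four copies of the data with multipliers $\frac12,-\frac12,\frac12,-\frac12$.

We study Algorithm 1 of [3], with a budget that may change between iterations.

> **Algorithm 1.** Input: an index $i$ and budgets $C_1,\dots,C_T\ge1$.
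>
> 1. Set $f_0=x_i$.
> 2. For $t=1,\dots,T$, let $Z_t=Y$ if $t$ is odd and $Z_t=X$ if $t$ is even. Maximize $\langle Z_tw,f_{t-1}\rangle$ subject to $\|Z_tw\|\le1$ and $\|w\|_1\le C_t$. Call the value $r_t$, and set $f_t=Z_tw$ for the maximizer $w$ of least Euclidean norm.
> 3. Return the pair $(f_{t-1},f_t)$ with the largest $r_t$, together with its weights.

Section III holds for any fixed tie-breaking rule. We use two standard facts.

**Lemma II.1.** *Let $f$ solve one subproblem with matrix $Z$, budget $C$ and input $a$, where $\|a\|\le1$. Let $r$ be its value. There is $\alpha\in[0,r]$ such that $h=\alpha f$ satisfies*

$$\|Z^{\rm T}(a-h)\|_\infty\le1/C,\qquad\langle a-h,h\rangle\ge0.\tag{2}$$

*Proof.* The KKT conditions give $Z^{\rm T}(a-\alpha f)=\lambda s$, with $\alpha,\lambda\ge0$ and $s\in\partial\|w\|_1$. Complementary slackness gives $\alpha+\lambda C=r\le1$. Also $\langle a-h,h\rangle=\alpha\lambda\|w\|_1$. ∎

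The multiplier $\alpha$ is the analogue of the one that controls the grouping effect in [3].

**Lemma II.2** (Maurey; see [12]). *If $\|u\|_1\le C$, there is a random vector $u'$ with at most $s$ nonzero entries such that $\mathbb Eu'=u$ and $\mathbb E\|X(u'-u)\|^2\le C^2/s$.*

*Proof.* Average $s$ independent copies of $\|u\|_1\operatorname{sign}(u_i)e_i$, where $i$ is drawn with probability $|u_i|/\|u\|_1$. ∎

Thus a solution with budget $C$ can be reduced to $O(C^2/\varepsilon^2)$ variables at a loss of $\varepsilon$.

## III. Global optimality analysis

Fix $\varepsilon\in(0,1)$. Write $\rho=\rho(c)$, let $(u,v)$ be optimal in (1), and put

$$T=\lceil\varepsilon^{-1}\log(4c)\rceil.$$

We may assume $\rho>\varepsilon$, since $r_t\ge0$. For a run with multipliers $\alpha_t$, let $\beta_t=\prod_{s=1}^t(\alpha_s/\rho)$. As long as the run has not reached $\rho-\varepsilon$, we have $\beta_t\le(1-\varepsilon)^t$. Note that $(1-\varepsilon)^T\le1/(4c)$.

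We begin with the case in which sparsity is free. Here the overlap argument of [7], [8] adapts directly.

**Lemma III.1.** *If $\Delta(c)=0$ and $C_t=C=2Tc^2/\varepsilon$ for all $t$, then some start reaches $\rho-\varepsilon$.*

*Proof.* Let $z_t=Xu$ for even $t$ and $z_t=Yv$ for odd $t$. These unit vectors form a leading canonical pair, so $\langle f_{t-1},z_t\rangle=\rho\langle f_{t-1},z_{t-1}\rangle$. Since $\sum_iu_i\langle x_i,z_0\rangle=1$, some $i$ has $\langle x_i,z_0\rangle\ge1/c$, after negating $(u,v)$ if necessary. If the run from $x_i$ fails, (2) gives

$$\beta_t\langle f_t,z_t\rangle\ge\beta_{t-1}\langle f_{t-1},z_{t-1}\rangle-\frac{c}{\varepsilon C}.$$

Summing over $t$ gives $1/(4c)\ge1/(2c)$, a contradiction. ∎

In general the optimum of (1) is not a canonical pair, and an overlap of $1/c$ can be lost in one step. We therefore randomize the budgets. For $\delta\in[c^{-2},1]$ and a large absolute constant $K$, put

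$$L=\lceil60c\sqrt\delta\,(T/\varepsilon)^{3/2}\rceil,\qquad R=\lceil Kc^4T^2L^2/\varepsilon^2\rceil,$$

$$C_{t,\tau}=cR^{(t-1)(L+2)+\tau+1}\qquad(0\le\tau\le L+1).$$

Use $C_t=C_{t,\tau_t}$, where the $\tau_t\in[L]$ are independent and

$$\Pr(\tau_t\ge\tau)=\cos^2\frac{\pi(\tau-1)}{2L}\qquad(\tau\in[L]).\tag{3}$$

**Theorem III.2.** *Let $c\ge1$, $\delta\in[c^{-2},1]$ and $\Delta(c)\le\delta$. For some start $x_i$, Algorithm 1 with these budgets reaches $\rho(c)-\varepsilon$ with probability at least $\varepsilon^2/(Kc^4T^2)$. All its budgets satisfy*

$$\log C_t=O\big(c\sqrt\delta\;\varepsilon^{-4}\log^{7/2}(2c/\varepsilon)\big).\tag{4}$$

*In particular, with $\delta=1$ the conclusion holds for every data set.*

The proof combines all runs into one signed sum. The next lemma shows that one averaged step acts on such a sum much as a positive linear contraction would, although the step is nonlinear.

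Fix $t$. For an input $a$, let $h_\tau(a)$ be the vector of Lemma II.1 at budget $C_{t,\tau}$. Define

$$E(a)^2=\sum_{\tau=1}^{L+1}\|h_\tau(a)-h_{\tau-1}(a)\|^2.$$

**Lemma III.3.** *If $\|a\|\le1$, then*

$$E(a)^2\le\|h_{L+1}(a)\|^2-\|h_0(a)\|^2+2(L+1)/R.\tag{5}$$

*Let $g=\sum_\ell b_\ell a_\ell$ be a finite sum with $\|a_\ell\|\le1$ and $\sum|b_\ell|\le B$. Let $\hat g=\sum_\ell b_\ell\,\mathbb Eh_{\tau_t}(a_\ell)$. Then*

$$\|Z_t^{\rm T}(g-\hat g)\|_\infty\le B/C_{t,0},\tag{6}$$

$$\langle g-\hat g,\hat g\rangle\ge-\frac{\pi^2}{4L^2}\Big(\sum_\ell|b_\ell|E(a_\ell)\Big)^2-\frac{2(L+3)^2B^2}{R}.\tag{7}$$

*Proof.* By (2),

$$\langle h_\tau-h_{\tau-1},h_{\tau-1}\rangle=\langle a-h_{\tau-1},h_{\tau-1}\rangle-\langle a-h_\tau,h_{\tau-1}\rangle\ge-1/R.$$

Hence $\|h_\tau-h_{\tau-1}\|^2\le\|h_\tau\|^2-\|h_{\tau-1}\|^2+2/R$, which sums to (5). Inequality (6) follows directly from (2).

For (7), set $h_{-1}(a)=0$ and $h_{L+2}(a)=a$, and define

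$$D_\tau=\sum_\ell b_\ell\big(h_\tau(a_\ell)-h_{\tau-1}(a_\ell)\big)\qquad(0\le\tau\le L+2).$$

Suppose $\sigma\ge\tau+2$. Then $D_\tau=Z_tw$ with $\|w\|_1\le2BC_{t,\tau}$, while $\|Z_t^{\rm T}D_\sigma\|_\infty\le2B/C_{t,\sigma-1}$. Therefore

$$|\langle D_\tau,D_\sigma\rangle|\le4B^2/R.\tag{8}$$

Put $\varphi_0=0$, $\varphi_{L+2}=\pi/2$, and $\varphi_\tau=\pi(\tau-1)/(2L)$ for $1\le\tau\le L+1$. By (3),

$$\hat g=\sum_\tau\cos^2\varphi_\tau\,D_\tau,\qquad g-\hat g=\sum_\tau\sin^2\varphi_\tau\,D_\tau.$$

Symmetrizing the double sum gives a form of the IMS localization identity [13]:

$$\langle g-\hat g,\hat g\rangle=\Big\|\sum_\tau\cos\varphi_\tau\sin\varphi_\tau\,D_\tau\Big\|^2+\sum_{\tau<\sigma}\sin^2(\varphi_\sigma-\varphi_\tau)\langle D_\tau,D_\sigma\rangle.$$

The first and last adjacent pairs have coefficient zero. The other adjacent pairs contribute at least $-\frac{\pi^2}{4L^2}\sum_{\tau=1}^{L+1}\|D_\tau\|^2$. By Minkowski's inequality, this sum of squares is at most $(\sum_\ell|b_\ell|E(a_\ell))^2$. The remaining pairs are bounded by (8). ∎

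*Proof of Theorem III.2.* The bound (4) follows from $\log C_t\le\log c+T(L+2)\log R$. Let $\omega$ be the largest success probability among the starts.

**Step 1: combine the runs.** In the run from $x_i$, redefine $\beta_t^i$ to be zero from the first time that $r_t\ge\rho-\varepsilon$. Then $\beta_t^i\le(1-\varepsilon)^t$ always.

For the analysis only, add a run marked $*$, with $f_0^*=Xu$ and $f_{-1}^*=Yv$. Its values are all at least $\rho$, because $f_{t-2}^*$ is feasible at step $t$. Its multipliers are at most $\rho(\infty)$, so $\beta_t^*\le e^{T\delta/\varepsilon}$ for $t\le T$.

Put $\eta=\min(1,8T\delta/\varepsilon)$, so that $\eta\ge\delta\ge c^{-2}$. Define $g_{-1}=Yv$ and

$$g_t=(1-\eta)\,\mathbb E[\beta_t^*f_t^*]+\eta\sum_iu_i\,\mathbb E[\beta_t^if_t^i]\qquad(0\le t\le T).$$

Then $g_0=Xu$. We have $(1-\eta)\beta_t^*\le1-\eta/2$. This is trivial if $\eta=1$, and otherwise follows from $(1-\eta)e^{\eta/8}\le1-\eta/2$. Hence the coefficients in each $g_t$ have total absolute value at most $2c$, and

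$$\|g_T\|\le1-\eta/2+\eta c(1-\varepsilon)^T\le1-\eta/4.\tag{9}$$

**Step 2: bound the error of one step.** Apply Lemma III.3 to $g=g_{t-1}$, with $B=2c$. By (5), every input has $E(a)^2\le2$.

For the inputs $a=f_{t-1}^*$ there is a better bound. We have $\|h_{L+1}(a)\|\le\rho(\infty)$, and (2) gives

$$\|h_0(a)\|\ge\langle h_0(a),f_{t-2}^*\rangle\ge\rho-1/R.$$

Thus $E(a)^2\le2\delta+(2L+4)/R\le3\delta$. Since $\delta\le\eta^2c^2$, it follows that

$$\Big(\sum_\ell|b_\ell|E(a_\ell)\Big)^2\le\big(\sqrt{3\delta}+\sqrt2\,\eta c\big)^2\le10\eta^2c^2.$$

The vectors $\hat g$ and $\rho g_t$ differ only through runs that first succeed at step $t$. Therefore

$$\|\hat g-\rho g_t\|\le c\omega.\tag{10}$$

Also $g_{t-2}=Z_tw$ with $\|w\|_1\le2cC_{t,0}/R$. Put $\zeta=c^2(L^2/R+\omega)$. For $1\le t\le T$, (6), (7) and (10) give

$$\langle g_{t-1}-\rho g_t,\rho g_t\rangle\ge-25\eta^2c^2/L^2-O(\zeta),\tag{11}$$

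$$|\langle g_{t-1}-\rho g_t,g_{t-2}\rangle|=O(\zeta).\tag{12}$$

The implied constants are absolute and do not depend on $K$.

**Step 3: convexity.** Put $s_{-1}=s_0=1$ and $s_t=\|g_t\|^2$ for $t\ge1$. Put $m_t=\langle g_{t-1},g_t\rangle/\rho$, so that $m_0=s_0$. By (11) and (12),

$$s_t\le m_t+\varepsilon^{-2}\big(25\eta^2c^2/L^2+O(\zeta)\big),$$

$$m_{t-1}\le\langle g_t,g_{t-2}\rangle+O(\zeta/\varepsilon)\le\tfrac12(s_t+s_{t-2})+O(\zeta/\varepsilon).$$

Hence $s_t-2s_{t-1}+s_{t-2}\ge-2\xi$ for $1\le t\le T$, where $\xi=\varepsilon^{-2}(25\eta^2c^2/L^2+O(\zeta))$. Since $s_{-1}=s_0=1$, we get $s_T\ge1-2T^2\xi$. Comparing with (9),

$$\frac\eta4\le\frac{50T^2\eta^2c^2}{\varepsilon^2L^2}+O\Big(\frac{T^2\zeta}{\varepsilon^2}\Big).$$

By the choice of $L$, the first term on the right is at most $\eta/8$. As $\eta\ge c^{-2}$, there is an absolute constant $K'$ with

$$L^2/R+\omega\ge\frac{\varepsilon^2}{K'c^4T^2}.$$

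Taking $K\ge2K'$ proves the theorem. ∎

**Corollary III.4.** *For rational data satisfying the hypotheses of Theorem III.2, a pair with value at least $\rho(c)-2\varepsilon$ and budget (4) can be found with probability at least $2/3$. The time is polynomial in the input length, $c$ and $1/\varepsilon$.*

*Proof.* Run every start with $O(c^4T^2/\varepsilon^2)$ independent schedules. The budgets have polynomially many bits. The ellipsoid method therefore finds, in polynomial time, a feasible $\tilde f$ whose value is within $R^{-2}$ of each subproblem's optimum.

The KKT conditions give $\alpha(1-\langle\tilde f,f\rangle)\le R^{-2}$, and hence $\alpha\|\tilde f-f\|\le\sqrt2/R$. Define success by the exact value of the current subproblem, and keep the run $*$ exact. The only change in the proof is an extra $O(c/R)$ in (10), which $\zeta$ absorbs. Rounding the probability of each level within a factor $1+1/T$ changes the success probability by a constant factor. ∎

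## IV. Limits of optimization algorithms

Both lower bounds use the following form of the polynomial method of [14], [15].

**Lemma IV.1.** *Let $D\ge1$ be an integer, and let $\theta_0>0$ and $\theta_1\in[0,\theta_0]$ be rational. One can compute a finitely supported probability measure $\mu$ on $[0,\theta_0]$, with rational atoms and weights, that has the following property. If a real polynomial $F$ is nonnegative on $[0,\theta_0]$ and $|F|\le H$ on the complex disk $|\theta|\le4\theta_0$, then*

$$\frac{|F(\theta_1)-F(0)|}{\theta_1}\le\frac{4D^2}{\theta_0}\Big(\int F\,d\mu+4^{-D}H\Big).$$

*For $\theta_1=0$, the left side means $|F'(0)|$.*

*Proof.* For $\deg P\le D$, Markov's inequality states that $\max|P'|\le(2D^2/\theta_0)\max|P|$ on $[0,\theta_0]$. So $\max|P|$ is at most twice the maximum over $2D^2+1$ equally spaced points.

By linear programming duality, the difference quotient of every such $P$ equals $\int P\,d\nu$, for one rational signed measure $\nu$ on this grid with total variation at most $4D^2/\theta_0$. Let $\mu$ be $|\nu|$, normalized.

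Apply this to the degree-$D$ Taylor polynomial $P$ of $F$. Cauchy's estimates give $|F-P|\le(\theta/\theta_0)4^{-D}H/3$ on $[0,\theta_0]$, and the claim follows. ∎

### A. The alternating algorithm

In the next example, the good solution takes one representative from each of $k$ groups. The algorithm spreads equal weights over interchangeable variables and never makes this choice.

**Theorem IV.2.** *Let $0<\delta\le1$ and $c\sqrt\delta\ge500$. There are data with $\rho(c)\ge1-\delta$, and hence $\Delta(c)\le\delta$, on which Algorithm 1 never exceeds $1/2$. This holds for every single-variable start, any number of iterations, and all budgets $C_t\le2^{c\sqrt\delta/60}$.*

*Proof.* Put $k=\lfloor c^2/16\rfloor$, $D=\lfloor\sqrt{\delta(k-1)/128}\rfloor$ and $Q=4^D$. Then $D-1\ge c\sqrt\delta/60$. Take $\mu$ from Lemma IV.1 with $\theta_0=1/4$ and $\theta_1=0$.

Group $a\in[k]$ has one variable for each string in $[Q]^{[k]\setminus\{a\}}$. A weight vector $w$ thus consists of $k$ functions $w_a$. Let $\Pi_B$ sum a function over the coordinates in $B$. For a $\theta$-random set $B$ of coordinates, put

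$$F_h(\theta)=\mathbb E\|\Pi_Bh\|^2=\sum_{x,y}h(x)h(y)\,\theta^{\operatorname{dist}(x,y)},$$

where dist is the Hamming distance. On the unit disk, $|F_h|\le\|h\|_1^2$. Define

$$\mathcal T(w)=\frac1{k-1}\sum_{a<b}\|\Pi_bw_a-\Pi_aw_b\|^2,\qquad\mathcal Q(w)=\sum_a\int F_{w_a}\,d\mu.$$

Both forms are positive semidefinite with unit diagonal. With $S=8\mathcal T+\delta\mathcal Q$, take

$$X=\frac14\begin{pmatrix}I\\S^{1/2}\end{pmatrix},\qquad Y=\begin{pmatrix}I\\0\end{pmatrix}.$$

Let $w$ indicate the $k$ restrictions of one string in $[Q]^k$. Then $\mathcal T(w)=0$ and $\mathcal Q(w)=\|w\|^2$. Normalizing $(Xw,Yw)$ gives the value $(1+\delta)^{-1/2}\ge1-\delta$, with budget at most $4\sqrt k\le c$.

Now start from a variable in group $a$. Permuting the alphabet in coordinate $a$ fixes this variable and preserves all inner products. The least-norm maximizer is unique, so every iterate is invariant under these permutations. An invariant $w$ satisfies

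$$\sum_{b\ne a}\|w_b\|^2\le\|w\|_1^2/Q.$$

We have $F_{w_a}'(0)=\sum_{b\ne a}\|\Pi_bw_a\|^2-(k-1)\|w_a\|^2$. So Lemma IV.1 gives

$$(k-1)\|w_a\|^2\le\sum_{b\ne a}\|\Pi_bw_a\|^2+16D^2\Big(\int F_{w_a}d\mu+4^{-D}\|w_a\|_1^2\Big).$$

For $b\neq a$, the polynomial $\theta F_{\Pi_aw_b}(\theta)$ is at most $F_{w_b}(\theta)$ on $[0,1]$. Applying the lemma to it gives

$$\|\Pi_aw_b\|^2\le16D^2\Big(\int F_{w_b}d\mu+4^{-D}\|w_b\|_1^2\Big).$$

Combine these three bounds, using $32D^2/(k-1)\le\delta/4$ and

$$\|\Pi_bw_a\|^2\le2\|\Pi_bw_a-\Pi_aw_b\|^2+2\|\Pi_aw_b\|^2.$$

The result is

$$4\|w\|^2\le S(w)+5\cdot4^{-D}\|w\|_1^2.$$

For an iterate $Xu$, put $w=u/4$. Then $\|w\|^2+S(w)\le1$ and $\|w\|_1\le2^{D-3}$, so $5\|w\|^2\le1+5/64$. Hence $\langle Xu,Yv\rangle\le\|w\|<1/2$ for every feasible $v$. ∎

### B. Arbitrary efficient algorithms

Theorem IV.2 relies on exact symmetry. The next result applies to every algorithm, including those that break symmetry.

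**Theorem IV.3.** *Fix rationals $0<\beta<2$ and $0<\gamma<(2-\beta)/3$. With $c$ as the parameter, it is W[1]-hard to distinguish*

$$\rho(c)\ge1-c^{-\beta}\qquad\text{from}\qquad\rho\big(\exp(c^\gamma)\big)\le1/2.$$

*This holds even when the columns of $Y$ are orthonormal.*

The proof is in the Supplementary materials.

Assume that W[1]-hard problems have no randomized fixed-parameter algorithms. Consider data with $\Delta(c)\le c^{-\beta}$, and the task of reaching $\rho(c)-1/4$ in time $f(c)\cdot\mathrm{poly}(\text{input length})$ for a computable $f$.

- If $\beta\ge2$, the budget $\exp(O(\log^{7/2}(2c)))$ suffices.
- If $0<\beta<2$, the budget $\exp(\tilde O(c^{(2-\beta)/2}))$ suffices, while $\exp(c^\gamma)$ does not suffice for any $\gamma<(2-\beta)/3$.

### C. Comparison with the simplified model

The simplified model has no such obstruction. We include the short argument for comparison. Its thresholding and connectivity ideas are those of [16], [17].

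**Lemma IV.4.** *Let $V$ be the optimum of the simplified model at budget $c$. In time $f(c,\varepsilon)\cdot\mathrm{poly}(\text{input length})$ one can reach $(1-\varepsilon)V$ with budget $O(c^2/\varepsilon^2)$.*

*Proof.* Put $s=\lceil2c^2/\varepsilon\rceil$ and $D=\lceil(2s/\varepsilon)^2\rceil$. Let $\lambda$ be the largest spectral norm of a submatrix of $X^{\rm T}Y$ with at most $s$ rows and $s$ columns. Apply Lemma II.2, with the identity matrix, independently to the two optimal vectors. This gives $V\le(1+\varepsilon/2)\lambda$.

Call an entry large if its absolute value is at least $\varepsilon\lambda/(2s)$. If a row or column has $D$ large entries, its $D$ largest entries form a submatrix of norm at least $\lambda$.

Otherwise, join a row to a column when their entry is among the $D$ largest in both. This graph has degree at most $D$ and includes all large entries. In the optimal submatrix, zeroing the entries between components of the induced graph changes the norm by at most $\varepsilon\lambda/2$. So some connected set of at most $2s$ vertices gives norm at least $(1-\varepsilon/2)\lambda$.

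There are $(p+q)D^{O(s)}$ candidates of these two kinds. Their unit singular vectors have L1 norm at most $\sqrt D$. ∎

## V. Conclusion

With restarts and a relaxed budget, alternating maximization competes with the global optimum of standard SCCA under arbitrary correlation among the variables. The logarithm of the budget it needs in the worst case is $1+c\sqrt{\Delta(c)}$, up to logarithmic factors and at fixed accuracy. Under a standard complexity assumption, the standard model requires a stretched-exponential relaxation in fixed-parameter time, while the simplified model requires only a quadratic one.

These are worst-case bounds, and the budgets are not proposed as tuning values. For general efficient algorithms, the exact power of $c^2\Delta(c)$ in the log-budget remains open between $1/3$ and $1/2$.

# Supplementary materials

## A. How do random erasures affect a sparse weight vector?

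Let $\mathcal X$ be a set of at most $2^d$ distinct strings on the same positions, with $d\ge1$. Each position has a set of at most $b$ *erasers* in a finite set $U$, with $b\ge1$. For $B\subseteq U$, let $x^B$ be $x$ with every position that has an eraser in $B$ deleted.

Each string also carries an arbitrary *tag*. For $w:\mathcal X\to\mathbb R$, group the strings by the pair $(\text{tag},x^B)$. Let $\|w\|_B^2$ be the sum of the squared group totals.

Let $M\ge16b$ be an integer. Take $\mu$ from Lemma IV.1 with $D=d+1$, $\theta_0=1/(16b)$ and $\theta_1=1/M$. Write $\mathbb E_\theta$ for expectation over a $\theta$-random $B$, and put $\mathbb E_\mu=\int\mathbb E_\theta\,d\mu$.

**Lemma S.1.** *There are sets $\Gamma(x)\subseteq U$ of size at most $bd$, independent of the tags, with the following properties. Say that $x$ survives if $B\cap\Gamma(x)=\emptyset$, and let $w^\circ$ be $w$ with the non-survivors set to zero.*

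*(i) For every $B$, the map $x\mapsto x^B$ is injective on the survivors.*

*(ii) For every $w$,*

$$\mathbb E_{1/M}\|w-w^\circ\|_B^2\le O(bd^2/M)\,\big(\|w\|^2+\mathbb E_\mu\|w\|_B^2\big).$$

*Proof.* We use the halving construction of recursive teaching sets [18]. Choose a nonconstant position, keep the strings with its least frequent occurring value, and repeat. This isolates one string $x$ using at most $d$ positions. Let $\Gamma(x)$ consist of their erasers. Remove $x$ from $\mathcal X$ and start again. Any two survivors differ at one of the positions chosen for the earlier one. This proves (i).

For (ii), let $\phi(\theta)$ be the probability that $B$ meets every member of a given family of sets of size at most $b$. We claim that $|\phi|\le1$ on the complex disk $|\theta|\le1/(4b)$. Induct on the number of sets, the empty family being trivial. Condition on $B\cap J$ for one member $J$. This expresses $\phi$ through polynomials of the same kind for smaller families. The coefficients have total absolute value at most

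$$\sum_{\emptyset\ne I\subseteq J}|\theta|^{|I|}(1+|\theta|)^{|J|-|I|}\le(1+2|\theta|)^b-1<1.$$

This proves the claim.

Put $F(\theta)=\mathbb E_\theta\|w-w^\circ\|_B^2$. It is a sum over ordered pairs $x,y$ with equal tags. Each term is $w(x)w(y)$ times the probability that $B$ meets $\Gamma(x)$, meets $\Gamma(y)$, and erases all positions where $x$ and $y$ differ.

Inclusion-exclusion on the first two events writes this probability as four terms $\pm(1-\theta)^s\phi(\theta)$ with $s\le2bd$. On the disk, therefore,

$$|F|\le4e^{d/2}\|w\|_1^2\le4^{d+1}\|w\|^2.$$

Also $F(0)=0$. By (i), $0\le F(\theta)\le2\mathbb E_\theta\|w\|_B^2+2\|w\|^2$ on $[0,1]$. Now apply Lemma IV.1. ∎

## B. A covering lemma

Let $\Omega=[2m]^k$. For $A\subseteq[k]$ and $t\in\Omega$, put $J_A(t)=\{a\in A:t_a\ne1\}$.

**Lemma S.2.** *Let $k=4mM$, and let $\mathcal N\subseteq\Omega$ have density $\sigma>0$. Put $\ell(A)=\min_{t\in\mathcal N}|J_A(t)|$. For a uniformly random $M$-subset $A$ and any $a\in[k]$,*

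$$\mathbb E[2^{\ell(A)}\mid a\in A]\le4/\sigma.$$

*Proof.* First let $A$ be $1/(4m)$-random, with $k$ arbitrary. We show $\mathbb E2^{\ell(A)}\le1/\sigma$ by Talagrand's induction [19]. The case $k=0$ is trivial.

Let $\sigma_*$ be the density of the projection of $\mathcal N$ onto the first $k-1$ coordinates. Let $y\sigma_*$ be the density of its section at $t_k=1$. Then $\sigma\le\sigma_*(1-\frac{1-y}{2m})$. The induction hypothesis, applied to the projection and the section, gives

$$\mathbb E2^{\ell(A)}\le\frac1{\sigma_*}\Big(1-\frac1{4m}+\frac{\min(1/y,2)}{4m}\Big)\le\frac1{\sigma_*}\Big(1+\frac{1-y}{2m}\Big)\le\frac1\sigma.$$

When $k=4mM$, this random set has at least $M$ elements with probability at least $1/2$. Since $\ell$ is monotone, a uniform $M$-subset $A'$ has $\mathbb E2^{\ell(A')}\le2/\sigma$. Finally, a uniform $M$-subset containing $a$ can be coupled to lie inside $A'\cup\{a\}$. Adding $a$ increases $\ell$ by at most one. ∎

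## C. Proof of Theorem IV.3

Deciding whether an $N$-vertex graph has an $m$-clique is W[1]-hard with parameter $m$ [20]. Let $m\ge3$. Call the $r=\binom m2$ pairs $e\subset[m]$ *players*.

The integers $d$ and $M$ are chosen in Step 4 and depend only on $m$. Put $k=4mM$ and $b=3rd$, and assume

$$2^d\ge8k,\qquad M\ge16bd.\tag{13}$$

Below, $f(m)$ denotes various computable functions.

**Step 1: the variables.** Put $\Lambda=|\Omega|$ and $V_a=\{t\in\Omega:t_a=1\}$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\max(\Lambda,N^{2/\Lambda})$.

On each of the sets $\Omega,V_1,\dots,V_k$, impose $\lfloor\Lambda/(4k)\rfloor$ Vandermonde parity checks. The resulting linear code $\mathcal C\subseteq\mathbb F^\Omega$ has dimension at least $\Lambda/2$. Any nonzero restriction of a codeword to one of these sets has at least $\Lambda/(4k)$ nonzero symbols. Identify the vertices of the graph with distinct codewords.

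A variable of *type* $(e,a)$, with $a\in[k]$, is a tuple $(P_1,\dots,P_m)$ such that:

- the two entries indexed by $e$ are adjacent vertices;
- every other entry is the restriction of a codeword to $V_a$.

There are at most $|\mathbb F|^{\Lambda/(2m)}\le f(m)N^{1/m}$ restrictions to each $V_a$. So the number of variables is at most $f(m)N^3$.

**Step 2: two quadratic forms.** Draw a uniform $M$-subset $A\subseteq[k]$. Then draw independent uniform elements $a_e\in A$, one for each player. Let $w_e$ be the restriction of a weight vector $w$ to type $(e,a_e)$.

Call $t$ *visible* if $|J_A(t)|\le3d$. The *string* of a variable lists those of its symbols $P_i(t)$ for which $t$ is visible.

For player $e$, the erasers are the pairs $(e',a')$ with $e'\ne e$ and $a'\in A$. Such a pair erases position $(i,t)$ if $i\notin e'$ and $a'\in J_A(t)$. Each position has at most $b$ erasers.

The *label* of a variable of type $(e,a_e)$ is its string after erasure by

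$$B_e=\{(e',a_{e'}):e'\ne e\}.$$

The remaining positions are the same for all players. They are the $(i,t)$ such that $t$ is visible and $t\in V_{a_{e'}}$ for every $e'\not\ni i$.

For $i\in e$, let $\Phi_{e,i}$ be the vector of totals of $w_e$ over the values of $(P_i,\text{label})$. Let $\|\cdot\|_{B,i}$ be the seminorm of Section A with tag $P_i$; its definition does not require distinct strings. Define

$$\mathcal T(w)=k\,\mathbb E\sum_{e\cap e'=\{i\}}\|\Phi_{e,i}-\Phi_{e',i}\|^2,\qquad\mathcal Q(w)=k\,\mathbb E\sum_e\sum_{i\in e}\mathbb E_\mu\|w_e\|_{B,i}^2.$$

The first sum runs over unordered pairs of intersecting players. The diagonal entries of $\mathcal T$ and $\mathcal Q$ are $2(m-2)$ and $2$.

An $m$-clique gives one variable of each type, by restriction. The indicator $w$ of these $rk$ variables satisfies

$$\mathcal T(w)=0,\qquad\mathcal Q(w)=2\|w\|^2.\tag{14}$$

**Step 3: graphs without an $m$-clique.** We claim that there is a computable integer $\kappa=\kappa(m)$, independent of $d$ and $M$, such that every $w$ with at most $2^d$ nonzero entries satisfies

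$$\|w\|^2\le\kappa\,\mathcal T(w)+\frac{\kappa d^3}{M}\big(\|w\|^2+\mathcal Q(w)\big).\tag{15}$$

Call $A$ *good* if distinct variables of the same type in the support of $w$ have distinct strings. Two such variables differ in some $P_i$ on a set of density at least $1/(4k)$ in $\Omega$. By Lemma S.2, a union bound and (13),

$$\Pr(A\text{ is not good}\mid a_e=a)\le\tfrac12\,4^d\cdot16k\cdot2^{-3d-1}\le\tfrac12.$$

For good $A$, apply Lemma S.1 to the support of each $w_e$. Use the superscript $\circ$ for quantities computed from the survivors of $B_e$. Given $A$ and $a_e$, each variable survives with probability at least $1-bd/M\ge1/2$. Hence

$$k\,\mathbb E\Big[\mathbf 1_{\rm good}\sum_e\|w_e^\circ\|^2\Big]\ge\tfrac14\|w\|^2.\tag{16}$$

Fix a good $A$, all the $a_e$, and one label. Each player has at most one survivor with this label. Let $y_e$ be its absolute weight, or zero if there is none. Let $G$ be the contribution of this label to $\sum_{e\cap e'=\{i\}}\|\Phi^\circ_{e,i}-\Phi^\circ_{e',i}\|^2$.

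Intersecting players satisfy $|y_e-y_{e'}|\le\sqrt G$. Since there is no clique, either some player has no survivor with this label, or two survivors disagree on a shared vertex. In both cases some $y_e\le\sqrt G$. Any two players are joined by at most two intersections, so all $y_e\le3\sqrt G$. Summing over labels gives

$$\sum_e\|w_e^\circ\|^2\le9r\sum_{e\cap e'=\{i\}}\|\Phi^\circ_{e,i}-\Phi^\circ_{e',i}\|^2.$$

By the triangle inequality,

$$\sum_e\|w_e^\circ\|^2\le27r\Big(\sum_{e\cap e'=\{i\}}\|\Phi_{e,i}-\Phi_{e',i}\|^2+m\sum_e\sum_{i\in e}\|w_e-w_e^\circ\|_{B_e,i}^2\Big).\tag{17}$$

Given $A$ and $a_e$, each possible $B_e$ has probability $M^{-(r-1)}$. A $1/M$-random set of erasers equals it with probability

$$M^{-(r-1)}(1-1/M)^{(r-1)(M-1)}\ge3^{-r}M^{-(r-1)}.$$

So Lemma S.1(ii) bounds the expectation of each term in the last sum of (17), up to a factor $3^r$. Multiply (17) by $k\mathbf 1_{\rm good}$, take expectations, and use (16). Since $b=3rd$, this proves (15).

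**Step 4: the data.** Fix an integer $H=H(m)$ with $H^2\ge3+32\kappa m$. For a large integer $c$, choose a rational $\delta\in[c^{-\beta}/2,c^{-\beta}]$ and put

$$M=\Big\lfloor\frac{c^2}{4mrH^2}\Big\rfloor,\qquad d=\lceil4c^\gamma\rceil.$$

Since $3\gamma<2-\beta$, we can compute $c=c(m)$ so large that (13) holds and

$$\kappa d^3/M\le\delta/16,\qquad\exp(c^\gamma)\,2^{-d/2}\le1/5.$$

Let $S=16\kappa\mathcal T+\delta\mathcal Q$. This is a nonnegative rational combination of $f(m)N^3$ squares of integer linear forms, with coefficients depending only on $m$. Writing each coefficient as a sum of four rational squares gives a rational matrix $W$ with $W^{\rm T}W=S$. Take

$$X=\frac1H\begin{pmatrix}I\\W\end{pmatrix},\qquad Y=\begin{pmatrix}I\\0\end{pmatrix}.$$

All columns have norm at most one, and the construction takes time $f(m)N^{O(1)}$.

If the graph has an $m$-clique, (14) gives the value $(1+2\delta)^{-1/2}\ge1-c^{-\beta}$. The budget used is at most $H\sqrt{rk}\le c$.

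If it has none, (15) gives $S(w)\ge15\|w\|^2$ for every $w$ with at most $2^d$ nonzero entries. Every such $w$ therefore satisfies

$$\langle Xw,Yv\rangle\le\tfrac14\|Xw\|\,\|Yv\|\qquad\text{for all }v.$$

Let $(u,v)$ be feasible at budget $\exp(c^\gamma)$. Lemma II.2 supplies such a $w$ with $\|X(u-w)\|\le1/5$. Hence

$$\langle Xu,Yv\rangle\le\frac14\cdot\frac65+\frac15=\frac12.\qquad∎$$
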